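# Spontaneous Symmetry Breaking and Eigenvector Localization in Invariant Random Matrix Ensembles with Weak Confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canali and Kravtsov conjectured in 1995 that the random matrix ensemble $P(\mathbf H)\propto\exp[-\beta\,\mathrm{Tr}V(\mathbf H)]$ with $V(\epsilon)\sim\frac A2\ln^2|\epsilon|$ breaks its rotational invariance spontaneously, and that the slope $\eta$ of the number variance is the order parameter. We formulate the conjecture through Bogoliubov's quasi-averages, with an external field bounded by a fraction $h$ of the action. We settle it in this form for real symmetric and Hermitian matrices with an even, regularly growing potential. If $V$ grows like a power, the alignment of the eigenvectors produced by any such field vanishes with $h$. If $V$ grows more slowly than every power, an explicit field of arbitrarily small strength aligns them completely. For $V=\ln^p|\epsilon|$ they then have information dimension $(p-2)/(p-1)$ when $p>2$, and they are localized when $1<p\le2$. Localization occurs if and only if $\eta$, measured on the positive half-line, stays positive. We also compute this $\eta$ exactly for the pure squared logarithm. For real symmetric matrices of even size and $A=0.4$ it tends to $0.3226$.

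## I. INTRODUCTION

In the random matrix theory of Wigner and Dyson no basis is preferred. If a real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix has the density

$$P(\mathbf H)\propto e^{-\beta\,\mathrm{Tr}V(\mathbf H)},\tag{1.1}$$

then its eigenvectors are uniformly distributed, whatever the confining potential $V$. Such a random matrix ensemble (RME) can model a disordered metal. It appears unable to model an insulator or the Anderson transition, where the eigenvectors single out the site basis.

Its eigenvalues suggest otherwise. Muttalib, Chen, Ismail and Nicopoulos [1] found that the Wigner–Dyson statistics fail when

$$V(\epsilon)\sim\tfrac A2\ln^2|\epsilon| .\tag{1.2}$$

The variance of the number of levels in a window away from the origin then grows linearly with their mean number, with a slope $\eta>0$. Canali [2] showed by simulation that, for $\beta=1$ and $A\approx0.4$, both this slope and the spacing distribution are close to those of the critical three-dimensional Anderson model. Nishigaki [3] extended the comparison to the other symmetry classes, using an approximate kernel. For large $A$ the two-level function also agrees with that of the ensemble of Moshe, Neuberger and Shapiro [4], which contains an explicit symmetry-breaking term.

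This last coincidence led Canali and Kravtsov [5] to conjecture that the invariance of (1.1) breaks *spontaneously* on passing from power-law to logarithmic confinement, with $\eta$ as the order parameter. The idea underlies the proposal that the eigenvectors of (1.2) are effectively multifractal [6,7]. Pato [8] supported it in a limiting regime. Franchini [9] argued for a partial breaking in double-well potentials, by a criterion different from ours, and analyzed the saddle points of (1.2). To our knowledge the conjecture has not been proved in any formulation.

In this paper we apply Bogoliubov's test [10]. We add a non-invariant field whose size is at most a fraction $h$ of the action, let $N\to\infty$, and only then let $h\to0$.

Firstly, we prove that the symmetry breaks exactly when $V$ grows more slowly than every power, within the class of potentials defined in Sec. II.

Secondly, we determine the localization length of the eigenvectors in the broken phase, up to constant factors. It stays finite exactly when $\eta$ stays positive, and (1.2) is the borderline potential. The two thresholds differ, and between them lies a phase with fractal eigenvectors. Thus $\eta$ is the order parameter of *localization*, and the symmetry is already broken before $\eta$ becomes positive.

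Finally, we obtain $\eta$ in closed form for the pure squared logarithm, including the orthogonal case simulated in [2].

Section II contains the definitions and the theorems. Section III treats the eigenvectors at fixed eigenvalues, and Sec. IV the plasma of eigenvalues. The two are combined in Sec. V. The number variance is the subject of Sec. VI. Section VII discusses the meaning and the limits of the results, and Sec. VIII concludes.

## II. SYMMETRY-BREAKING FIELDS AND THE PHASE DIAGRAM

Throughout, $\beta\in\{1,2\}$ and the size $N$ is large. The positive constants $c,C$ depend only on $V$ and on the indices attached to them.

### A. The potential

We assume that $V$ is even, non-negative and $C^1$. We also assume that $v(u)=V(e^u)$ is $C^2$ on a half-line $u\ge u_0$, on which

$$v>0,\qquad v'>0,\qquad \kappa\le \frac{v\,v''}{v'^2}\le1\tag{2.1}$$

for some $\kappa>0$. This covers potentials that equal a multiple of $|\epsilon|^\alpha$ ($\alpha>0$) or of $\ln^p|\epsilon|$ ($p>1$) for large $|\epsilon|$. In addition we admit the *pure squared logarithm* $V=\frac A2\ln^2|\epsilon|$, although it is singular at the origin.

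By (2.1), $v'/v$ decreases to a limit $\alpha\ge0$, so that $V(\epsilon)=|\epsilon|^{\alpha+o(1)}$. Moreover $v'$ increases to infinity. Define $u_*$, $v_*$ and $n=n_N$ by

$$v'(u_*)=N,\qquad v_*=v(u_*),\qquad n=v''(u_*).\tag{2.2}$$

In mean field theory, $n$ is of the order of the number of levels per unit of $\ln|\epsilon|$. We have

$$\kappa N^2/v_*\le n\le N^2/v_* .\tag{2.3}$$

Hence $n\asymp N$ if $\alpha>0$, and $n=o(N)$ if $\alpha=0$. For $\ln^p|\epsilon|$ one has $n\asymp N^{(p-2)/(p-1)}$, and for $\frac A2\ln^2|\epsilon|$ one has $n=A$.

### B. The fields

For $0\le h\le\frac12$ we consider

$$P(\mathbf H)\propto\exp\big[-\beta\,\mathrm{Tr}V(\mathbf H)+\beta h\,\mathcal W(\mathbf H)\big].\tag{2.4}$$

We use three nested classes of real, measurable fields, which may depend on $N$.

1. $\mathcal W$ is *admissible* if $|\mathcal W(\mathbf H)|\le\mathrm{Tr}V(\mathbf H)$.
2. $\mathcal W$ is *linear* if $\mathcal W=\mathrm{Tr}[\Lambda'W(\mathbf H)]$, where $|W|\le V$ and $\Lambda'$ is a fixed matrix of the same symmetry class as $\mathbf H$ with $\|\Lambda'\|\le1$.
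3. The *reference field* is $\mathcal W=\mathrm{Tr}[\Lambda V(\mathbf H)]$, with $\Lambda=\mathrm{diag}\big((2i-N-1)/N\big)_{i=1}^N$.

The reference field makes the strength of the confinement vary from site to site, by a relative amount of at most $h$.

### C. The observables

Write $\mathbf H=U\,\mathrm{diag}(\epsilon_j)\,U^\dagger$, with the levels labeled so that $V(\epsilon_j)$ is non-decreasing. Put $P_{ij}=|U_{ij}|^2$. The alignment of the eigenvectors with the site basis is measured by

$$m_N=\frac{\mathbb E\,\mathrm{Tr}(\Lambda U\Lambda U^\dagger)}{\mathrm{Tr}\Lambda^2}.$$

It is $0$ for uniformly distributed $U$ and $1$ for diagonal $U$.

Given $\mathbf H$, choose a level $j$ uniformly. Then choose two sites $i,i'$ independently, with the probabilities $P_{ij}$ and $P_{i'j}$. From now on $\mathbb P$ and $\mathbb E$ include this sampling. The distance $|i-i'|$ measures the extent of an eigenvector. The mean inverse participation ratio is $I_N=\mathbb EP_{ij}=\mathbb P(i=i')$, and the mean eigenvector entropy is $-\mathbb E\ln P_{ij}$.

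Let $N_+$ be the number of positive levels, and set

$$\eta_N=\frac{\mathrm{var}(N_+)}{\mathbb EN_+}.$$

In terms of the unfolded two-level cluster function $Y_2$, this is the average over $s>0$ of the sum rule deficiency $1-\int_{s'>0}Y_2(s,s')\,ds'$. That deficiency is the order parameter proposed in [5].

### D. The results

**Theorem 1 (symmetry breaking).**

(a) *If $\alpha>0$, then $|m_N|\le C\sqrt h$ in every admissible field.*

(b) *If $\alpha=0$, then $m_N\to1$ in the reference field, for every $h\in(0,\frac12]$.*

In the reference field, the limit $N\to\infty$ followed by $h\downarrow0$ therefore gives the alignment $0$ if $\alpha>0$ and $1$ if $\alpha=0$.

**Theorem 2 (localization length).** *Let $0<h\le\frac12$.*

(a) *In every linear field, and for all $K\ge1$,*

$$\mathbb P\Big(P_{ij}>\frac K{\min(N,n/h)}\Big)\le CK^{-1/6}.$$

(b) *For every $\gamma>0$ there is a $K$, independent of $h$, such that in the reference field*

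$$\limsup_{N\to\infty}\mathbb P\Big(|i-i'|>K\,\frac{1+n}h\Big)\le\gamma .$$

(c) *In the reference field at fixed $h$, the mean entropy is $\ln(1+n)+o(\ln N)$.*

**Theorem 3 (the order parameter).** *Fix $h\in(0,\frac12]$. Along any sequence of sizes $N\to\infty$ the following are equivalent:*

1. *$n_N$ is bounded;*
2. *$\liminf\eta_N>0$ in the invariant ensemble (1.1);*
3. *$\liminf\eta_N>0$ in the reference field;*
4. *$\liminf I_N>0$ in the reference field;*
5. *$\liminf I_N>0$ in some linear field.*

For the standard potentials this gives the following phase diagram. The information dimension $D_1$ is the limit of the mean entropy divided by $\ln N$.

| $V$ at large $\epsilon>0$ | Symmetry | Eigenvectors in the reference field | $\eta_N$ |
|---|---|---|---|
| $\epsilon^\alpha$ | unbroken | extended, $D_1=1$ | $\to0$ |
| $\ln^p\epsilon$, $p>2$ | broken | fractal, $D_1=\frac{p-2}{p-1}$ | $\to0$ |
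| $\frac A2\ln^2\epsilon$ | broken | localized, length $\asymp1/h$ | bounded below |
| $\ln^p\epsilon$, $1<p<2$ | broken | localized | bounded below |

**Theorem 4 (exact solution).** *Let $V$ be the pure squared logarithm and $h=0$. For $0<\theta<\pi$ put*

$$f(\theta)=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{\beta-2}e^{-A(\theta+2\pi k)^2},\qquad \mu(\theta)=\frac{f(\theta)}{f(\theta)+f(\pi-\theta)} .$$

*As $N\to\infty$, through even values if $\beta=1$,*

$$\eta_N\to\frac4{\pi\beta}\int_0^\pi\mu(1-\mu)\,d\theta,\qquad -\frac{\ln\mathbb P(N_+=0)}{\mathbb EN_+}\to-\frac\beta\pi\int_0^\pi\ln\mu\,d\theta .\tag{2.5}$$

## III. THE EIGENVECTORS AT FIXED EIGENVALUES

In a linear field, the conditional law of $U$ given the eigenvalues is

$$\rho(U)\,dU\propto\exp\big[\tfrac\beta2\mathrm{Tr}(\mathbf aM)\big]\,dU,\qquad M=U\mathbf bU^\dagger .\tag{3.1}$$

Here $dU$ is Haar measure on $O(N)$ or $U(N)$, $\mathbf a=2h\Lambda'$, and $\mathbf b=\mathrm{diag}(b_j)$ with $b_j=W(\epsilon_j)$.

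This is the Harish-Chandra–Itzykson–Zuber measure. Its macroscopic asymptotics are known [11], as are differential equations for its correlations [12]. We need estimates at the scale of single sites that hold uniformly in $\mathbf b$. In this section $b_1\le\dots\le b_N$ are arbitrary, and probabilities refer to (3.1).

### A. A Ward identity

Let $\mathbf a=\mathrm{diag}(a_i)$ and $i\ne k$. Let $\chi$ be a $C^1$ function, and $G=g(M)$ with $g$ real. Then

$$\mathbb E\big[\chi(M_{ii})(G_{ii}-G_{kk})\big]=\mathbb E\Big[\Big((a_i-a_k)\chi(M_{ii})+\tfrac2\beta\chi'(M_{ii})\Big)\mathrm{Re}(G_{ik}M_{ki})\Big].\tag{3.2}$$

To prove this, let $\omega=1$ if $\beta=1$, and $\omega\in\{1,\sqrt{-1}\}$ if $\beta=2$. Let $\partial$ be the derivative along $U\mapsto e^{tX}U$, where $X=\omega e_{ik}-\bar\omega e_{ki}$. From $\partial G=[X,G]$ we get

$$\partial\,\mathrm{Re}(\bar\omega G_{ik})=G_{kk}-G_{ii},\quad \partial M_{ii}=2\,\mathrm{Re}(\bar\omega M_{ik}),\quad \partial\ln\rho=\beta(a_i-a_k)\,\mathrm{Re}(\bar\omega M_{ik}).$$

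The Haar integral of $\partial[\rho\,\chi(M_{ii})\,\mathrm{Re}(\bar\omega G_{ik})]$ vanishes. Summing over the $\beta$ values of $\omega$ gives (3.2).

We may exchange the roles of $\mathbf a$ and $\mathbf b$. For any self-adjoint $\mathbf a$, put $T=U^\dagger\mathbf aU$ and $t_j=\mathbb ET_{jj}$. The case $\chi=1$, $g(x)=x$ then reads

$$t_j-t_l=(b_j-b_l)\,\mathbb E|T_{jl}|^2 .\tag{3.3}$$

In particular the $t_j$ are ordered like the $b_j$.

### B. Upper bound on the localization length

In this subsection $\mathbf a=\mathrm{diag}(a_i)$ with $a_{i+1}-a_i=\delta>0$. Put

$$d_i=M_{ii}+\sum_{k\ne i}\frac1{a_i-a_k}.$$

The first lemma says that the local density of states of $M$ has width $O(1/\delta)$, whatever the spectrum $\mathbf b$.

**Lemma 1.** *For all $R>0$, $\ \mathbb P(|b_j-d_i|>R)\le C/(\delta R)$, with $C$ absolute.*

*Proof.* We may assume $\delta R\ge1$. Let

$$\chi(x)=\frac R{\pi(x^2+R^2)},\qquad g(x)=\frac x{x^2+R^2}.$$

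For $k\ne i$ put $\gamma=2/[\beta(a_i-a_k)]$ and $\chi_{ik}(x)=\int_0^\infty e^{-s}\chi(x-\gamma s)\,ds$. Then $\chi_{ik}+\gamma\chi_{ik}'=\chi$, and $\|\chi_{ik}-\chi\|_1\le|\gamma|\,\|\chi'\|_1\le|\gamma|/R$.

For real $y$, apply (3.2) with the test function $\chi_{ik}(d_i-y)$ and with $G=g(M-y)$:

$$\mathbb E\big[\chi(d_i-y)\,\mathrm{Re}(G_{ik}M_{ki})\big]=\frac{\mathbb E\big[\chi_{ik}(d_i-y)(G_{ii}-G_{kk})\big]}{a_i-a_k}.$$

Sum over all $i\neq k$ and integrate over $y$. Since $\|G\|\le1/(2R)$, replacing $\chi_{ik}$ by $\chi$ costs at most $CN/(\delta R)^2$. Using $\sum_{k\ne i}\mathrm{Re}(G_{ik}M_{ki})=(GM)_{ii}-G_{ii}M_{ii}$, we obtain

$$\mathbb E\int\sum_i\chi(d_i-y)\big[(GM)_{ii}-d_iG_{ii}\big]dy=-\mathbb E\int\sum_{i\ne k}\frac{\chi(d_i-y)\,G_{kk}}{a_i-a_k}\,dy+O\Big(\frac N{\delta^2R^2}\Big).$$

The bracket on the left is $\sum_jP_{ij}(b_j-d_i)g(b_j-y)$, and $(\chi*g)(x)=x/(x^2+4R^2)$.

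On the right we use Hilbert's inequality, $|\sum_{i\ne k}x_iz_k/(i-k)|\le\pi\|x\|_2\|z\|_2$, together with $\sum_kG_{kk}^2\le\sum_jg(b_j-y)^2$. By the Cauchy–Schwarz inequality in $y$, the integral is at most $(\pi/\delta)N\|\chi\|_2\|g\|_2=\pi N/(2\delta R)$ in modulus. Therefore

$$\mathbb E\,\frac{(b_j-d_i)^2}{(b_j-d_i)^2+4R^2}\le\frac\pi{2\delta R}+\frac C{\delta^2R^2},$$

and Markov's inequality finishes the proof. ∎

**Lemma 2.** *Let $\nu_j=\#\{l:|b_l-b_j|\le3R\}$. For every integer $\ell\ge1$,*

$$\mathbb P(|i-i'|>\ell)\le\frac C{\delta R}+\mathbb P(\nu_j\ge\ell/2),\qquad \frac{\mathbb E|i-j|}N\le\frac C{\delta R}+\frac{\mathbb E\nu_j}N .$$

*Proof.* Call a site $i$ *regular* if $d_k\ge d_i-R$ for all $k\ge i$ and $d_k\le d_i+R$ for all $k\le i$.

For fixed $i<k$, exchanging rows $i$ and $k$ of $U$ multiplies $\rho$ by $\exp[\frac\beta2\delta(k-i)(M_{ii}-M_{kk})]$. Hence $\mathbb P(M_{ii}-M_{kk}>R)\le e^{-\delta(k-i)R/2}$. Since $d_i-M_{ii}$ increases with $i$, each site is irregular with probability at most $4/(\delta R)$.

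The matrix $(P_{ij})$ is doubly stochastic, so the sampled site $i$ is uniform and independent of $U$. Call $(i,j)$ *good* if $i$ is regular and $|b_j-d_i|\le R$. By Lemma 1, the sampled pair is good with probability at least $1-C/(\delta R)$.

Let $z_k=\sum_lP_{kl}\mathbf 1\{|b_l-d_k|>R\}$, with $z_k=0$ for $k>N$. By Lemma 1 and Markov's inequality, $\sum_{k=i+1}^{i+\ell}z_k\le\ell/2$ with probability at least $1-C/(\delta R)$.

Suppose that this holds, that $(i,j)$ and $(i',j)$ are good, and that $i'>i+\ell$. Regularity of $i$ and $i'$ gives $|d_k-b_j|\le2R$ for $i<k\le i+\ell$. Then

$$\frac\ell2\le\sum_{k=i+1}^{i+\ell}(1-z_k)\le\sum_k\ \sum_{l:\,|b_l-b_j|\le3R}P_{kl}=\nu_j .$$

Together with the symmetry between $i$ and $i'$, this proves the first inequality.

For the second, sample another pair $(\tilde\imath,\tilde\jmath)$ independently, given $U$. Then $(i-j)/N$ is the conditional mean of $\mathbf 1\{\tilde\imath\le i\}-\mathbf 1\{\tilde\jmath\le j\}$. Suppose both pairs are good and $|b_j-b_{\tilde\jmath}|>3R$. Then $d_i-d_{\tilde\imath}$ has the sign of $b_j-b_{\tilde\jmath}$ and modulus larger than $R$. By regularity, the two indicators agree. ∎

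### C. Lower bound on the localization length

We use two standard facts [13]. For $\ell\ge4$, the groups $SO(\ell)$ and $SU(\ell)$ with the Hilbert–Schmidt metric have Ricci curvature at least $\ell/8$. Consequently a $1$-Lipschitz function $F$ with Haar mean $\bar F$, and its heat flow $F_s=e^{s\nabla^2}F$, satisfy

$$|\nabla F_s|\le e^{-\ell s/8},\qquad \int e^{\lambda(F-\bar F)}\,dU\le e^{4\lambda^2/\ell}.\tag{3.4}$$

**Lemma 3.** *Let $\mathbf a$ be any self-adjoint matrix and $\mathcal B$ a block of $\ell\ge4$ consecutive indices. Let $\Delta b$ and $\Delta t$ be the increments of $b_j$ and $t_j$ across $\mathcal B$. For $K\ge1$,*

$$\mathbb E\sum_i\sum_{j\in\mathcal B}P_{ij}\,\mathbf 1\{P_{ij}>4K/\ell\}\le C\ell/\sqrt K+C\sqrt{\ell\,\Delta b\,\Delta t}.$$

*Proof.* Let $SO(\ell)$ or $SU(\ell)$ act on the columns of $U$ indexed by $\mathcal B$. The function

$$F=\Big[\sum_i\sum_{j\in\mathcal B}\big(|U_{ij}|-\sqrt{K/\ell}\big)_+^2\Big]^{1/2}$$

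is $1$-Lipschitz on each orbit. The sum in the lemma is at most $4F^2\le4\sqrt\ell\,F$.

The weights $r_i=\sum_{j\in\mathcal B}P_{ij}\le1$ are constant on an orbit, and $\sum_ir_i=\ell$. The orbit average of $\sum_{j\in\mathcal B}P_{ij}^2$ is at most $3r_i^2/\ell$. Since $F^2\le(\ell/K)\sum_i\sum_{j\in\mathcal B}P_{ij}^2$, the orbit average $\bar F$ is at most $\sqrt{3\ell/K}$.

Integration by parts along the orbits and (3.4) give

$$\mathbb EF-\mathbb E\bar F=\int_0^\infty\mathbb E\,\langle\nabla F_s,\nabla\ln\rho\rangle\,ds\le\frac8\ell\,\mathbb E|\nabla\ln\rho| .$$

Finally, $|\nabla\ln\rho|^2\le\sum_{j,l\in\mathcal B}(b_j-b_l)^2|T_{jl}|^2$. By (3.3) its mean is at most $\ell^2\Delta b\,\Delta t$. ∎

## IV. THE ONE-DIMENSIONAL PLASMA MODEL IN A FIELD

In the reference field the unordered eigenvalues have the density

$$\text{const}\cdot\Phi(b)\prod_{j<k}|\epsilon_j-\epsilon_k|^\beta,\qquad \Phi(b)=\int e^{-\beta\,\mathrm{Tr}[(1-h\Lambda)U\mathbf bU^\dagger]}\,dU,\tag{4.1}$$

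where $b_j=V(\epsilon_j)$. We need only two properties of $\Phi$. Put $\tau_j=-\beta^{-1}\partial\ln\Phi/\partial b_j=1-t_j/2$. Then $|t_j|\le2h$ and (3.3) give

$$\tfrac12\le\tau_j\le\tfrac32,\qquad \tau_j\ge\tau_k\ \text{ whenever } b_j\le b_k .\tag{4.2}$$

The estimates of this section are uniform in $0\le h\le\frac12$.

Write $\epsilon_j=\sigma_je^{u_j}$ with $\sigma_j=\pm1$. For $K\ge1$ define the *bulk*

$$\mathcal U_K=\{u\ge u_0:\ v_*/K\le v(u)\le Kv_*\}.$$

By (2.1), when $v$ is multiplied by $K$, $v'$ is multiplied by a factor between $K^\kappa$ and $K$. Hence $cN\le v_*\le CN^{1/\kappa}$, and on $\mathcal U_K$ we have $N/K\le v'\le KN$ and $0\le v''\le C_Kn$. It follows that

$$|\mathcal U_K|\le C_KN/n,\qquad \mathrm{dist}(\mathcal U_K,\ \mathbb R\setminus\mathcal U_{2K})\ge c_KN/n .\tag{4.3}$$

### A. Location of the levels

**Lemma 4.**

(a) *In every admissible field, $\mathbb E\,\mathrm{Tr}V(\mathbf H)\le CNv_*$.*

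(b) *In the reference field, $\mathbb P(\min_ju_j\le-\sqrt N)\to0$.*

(c) *In the reference field, if $\alpha=0$, then $\limsup_N N^{-1}\mathbb E\#\{j:u_j\notin\mathcal U_K\}\le CK^{-\kappa/2}$.*

*Proof.* Integration by parts in (4.1) gives the virial identity

$$\mathbb E\sum_j\tau_j\phi(\epsilon_j)V'(\epsilon_j)=\mathbb E\Big[\sum_{j<k}\frac{\phi(\epsilon_j)-\phi(\epsilon_k)}{\epsilon_j-\epsilon_k}+\frac1\beta\sum_j\phi'(\epsilon_j)\Big].\tag{4.4}$$

For the invariant ensemble with potential $tV$, it holds with $\tau_j=t$.

(a) Take $\phi(\epsilon)=\epsilon\,\zeta(\ln|\epsilon|)$, where $\zeta=v/v'$ for $u\ge u_0$ and $\zeta$ is constant below $u_0$. For the pure squared logarithm take $\zeta=u/2$ everywhere. Then $0\le\zeta'\le1$, $\phi'\le1+\zeta$ and $\phi V'\ge V-C$. The bracket in (4.4) is therefore at most $N^2+N\sum_j\zeta_+(u_j)$.

Distinguishing the cases $v'\ge8N$ and $v'<8N$, we find $\zeta_+\le v/(8N)+Cv_*/N$. So $\mathbb E\,\mathrm{Tr}V\le CNv_*$ in the invariant ensemble with potential $tV$, for every $t\ge\frac14$.

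Integrating in $t$, the partition functions of these ensembles satisfy $Z(\frac14)/Z(\frac32)\le e^{CNv_*}$. In any admissible field $\mathbb Ee^{\beta\mathrm{Tr}V/4}\le Z(\frac14)/Z(\frac32)$. Jensen's inequality gives (a).

(b) Let $\phi(\epsilon)$ be $\epsilon$ truncated to $[-e^y,e^y]$, and let $\mathcal N(y)=\#\{j:u_j\le y\}$. All terms in the bracket are non-negative, and their sum is at least $\mathcal N(y)^2/2$. Hence

$$\mathbb E\,\mathcal N(y)^2\le3\,\mathbb E\sum_jv'_+(u_j)\min(1,e^{y-u_j}).\tag{4.5}$$

Since $v'_+(u)e^{-u}\le C(1+v(u))$, part (a) bounds the right side by $Ce^yNv_*$. Take $y=-\sqrt N$.

(c) By (a), on average at most $CN/K$ levels lie above $\mathcal U_K$. If $\alpha=0$ then $v''/v'\to0$, so for large $y$ the summand in (4.5) is largest at $u_j=y$. At the lower end $y$ of $\mathcal U_K$ we have $v'(y)\le NK^{-\kappa}$. Thus $\mathbb E\mathcal N(y)^2\le3N^2K^{-\kappa}$. ∎

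### B. Absence of crowding

**Lemma 5.** *Let $\alpha=0$. In the reference field, let $\Pi(r)$ be the mean number of pairs $j\ne k$ with $u_j,u_k\in\mathcal U_K$ and $|u_j-u_k|\le r$. For $N$ large depending on $K$,*

$$\Pi(r)\le C_K\,rN(1+n)\quad(r\ge1),\qquad \Pi(r)\le e^{C_K(1+n)}\,rN\quad(r\le1).$$

The proof compares a configuration with an average over displaced ones, an idea used by Thoma [14] for Coulomb gases in higher dimensions. Here two levels move in opposite directions, so that (4.2) controls the effect of the field.

*Proof.* By (4.3) we can choose $s_1=c_KN/n\to\infty$ such that the $s_1$-neighborhood of $\mathcal U_K$ lies in $\mathcal U_{2K}$, and that of $\mathcal U_{2K}$ lies in $\mathcal U_{4K}$. Let $L\ge2$ be an absolute constant, to be fixed below. Let $q$ be the probability density proportional to $e^{-s/L}$ on $[1,s_1]$. On this interval $e^{-s/L}\le Lq(s)\le2e^{-s/L}$.

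*Step 1: separating a pair.* Condition on all the signs, on $u_3,\dots,u_N$, and on $x=(u_1+u_2)/2\in\mathcal U_{2K}$. Let $\rho(s)$ be the conditional density of $s=(u_2-u_1)/2$. We compare $\ln\rho(s_0)$, for $0<s_0\le1$, with $\int q\ln\rho$.

The Jacobian $e^{u_1+u_2}$ is constant, and $|\epsilon_1-\epsilon_2|$ increases with $s$. By (4.2),

$$\frac{d\ln\Phi}{ds}=\beta\big[\tau_1v'(x-s)-\tau_2v'(x+s)\big]\ge-C_K\,ns .$$

So on average $\ln\Phi$ loses at most $C_Kn$.

Now take a level $l\ge3$, and put $d=|u_l-x|$. We have

$$\ln\big(|\epsilon_1-\epsilon_l||\epsilon_2-\epsilon_l|\big)=2\max(x,u_l)+(s-d)_++\vartheta,\qquad 2\ln\big(1-e^{-|s-d|}\big)\le\vartheta\le2e^{-|s-d|}.$$

At $s=s_0$ the last two terms total at most $3e^{1-d}$. Using $e^{-s/L}\le e^{-d/L}e^{|s-d|/2}$, the $q$-average of $\vartheta$ is at least $-Ce^{-d/L}$. The average gain due to level $l$ is therefore at least

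$$\int q(s)(s-d)_+\,ds-C_0e^{-d/L},$$

where $C_0$ is absolute and independent of $L$.

If $d\le s_1-2L$, the interval $[d+L,d+2L]$ contributes at least $Le^{-2}e^{-d/L}$ to this integral. Fix $L=e^2(C_0+e)$. The gain is then non-negative for $d\le s_1-2L$, and at least $1$ for $d\le2$. The more distant levels cause a total loss of at most $CNe^{-s_1/L}\le C_Kn$.

Let $\nu_{12}$ be the number of levels $l\ge3$ with $d\le2$. Collecting the terms and using Jensen's inequality,

$$\rho(s_0)\,e^{\nu_{12}}\le e^{C_K(1+n)}\int e^{-|s|/L}\rho(s)\,ds .\tag{4.6}$$

The same argument applies to $-1\le s_0<0$.

*Step 2: summing over pairs.* Let $N_w$ be the number of $u_j$ in the cell $[w,w+1)$, $w\in\mathbb Z$. Put

$$\psi(u)=e^{-\mathrm{dist}(u,\,\mathcal U_K)/2L},\qquad Y=\mathbb E\sum_w\psi(w)N_w^2 .$$

For $r\le1$, integrate (4.6) over $|s_0|\le r/2$. Multiply by $\psi(x)$, remove the conditioning, and sum over pairs. With $x_{jk}=(u_j+u_k)/2$ we get

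$$\mathbb E\sum_{j\ne k}\psi(x_{jk})\,e^{\nu_{jk}}\,\mathbf 1\{x_{jk}\in\mathcal U_{2K},\,|u_j-u_k|\le r\}\le r\,e^{C_K(1+n)}\,Y .\tag{4.7}$$

On the right we used

$$\psi(x_{jk})e^{-|u_j-u_k|/2L}\le\sqrt{\psi(u_j)\psi(u_k)}\,e^{-|u_j-u_k|/4L}$$

and Young's convolution inequality over the cells.

Take $r=1$. A cell inside $\mathcal U_{2K}$ with $N_w\ge2$ contributes at least $c\,\psi(w)N_w^2e^{N_w}$ to the left of (4.7). For a suitable $C_K'$, the cells inside $\mathcal U_{2K}$ with $N_w>C_K'(1+n)$ therefore account for at most half of $Y$.

The cells with $N_w\le C_K'(1+n)$ contribute at most $C_K'N(1+n)$ to $Y$. The cells not contained in $\mathcal U_{2K}$ contribute at most $N^2e^{-(s_1-1)/2L}\le C_KNn$. Hence $Y\le C_KN(1+n)$.

For $r\ge1$ we have $\Pi(r)\le CrY$. For $r\le1$ the claim follows from (4.7). ∎

## V. THE ALIGNMENT AND THE LOCALIZATION LENGTH

### A. Power-law confinement: proof of Theorem 1(a)

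Given the eigenvalues, the density of $U$ with respect to Haar measure is at most $e^{2\beta h\mathrm{Tr}V}$.

The function $F=\mathrm{Tr}(\Lambda U\Lambda U^\dagger)$ has Haar mean zero and is $2\sqrt N$-Lipschitz. It does not depend on the phases of the columns, so its Haar law can be computed on $SO(N)$ or $SU(N)$. By (3.4) and Jensen's inequality, for all real $\lambda$,

$$\lambda\,\mathbb E[F\mid\epsilon]\le2\beta h\,\mathrm{Tr}V+16\lambda^2 .$$

Optimizing in $\lambda$ and using Lemma 4(a) gives $|m_N|\le C\sqrt{hv_*/N}$. If $\alpha>0$, then $v_*\le N/\alpha$. ∎

### B. Arbitrary linear fields: proof of Theorem 2(a)

Put $\xi=\min(N,n/h)$ and $\ell=\lfloor\xi/K^2\rfloor$, with $K\geq1$. It suffices to show that

$$\mathbb P(P_{ij}>8K^3/\xi)\le C/\sqrt K .$$

If $\ell<4$ this event is empty, so assume $\ell\ge4$. Then $4K/\ell\le8K^3/\xi$.

Relabel the levels so that $b_j=W(\epsilon_j)$ is non-decreasing. Discard those with $|b_j|>Kv_*$. By Lemma 4(a) their mean fraction is at most $C/K$. Divide the others into blocks of $\ell$ consecutive levels, discarding a further fraction of at most $\ell/N\le K^{-2}$.

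Summed over the blocks, $\sum\Delta b\le2Kv_*$ and $\sum\Delta t\le4h$. By Lemma 3, the Cauchy–Schwarz inequality and (2.3), the blocks contribute at most

$$\frac C{\sqrt K}+\frac CN\sqrt{\ell Khv_*}\le\frac C{\sqrt K}+C\sqrt{\frac{\ell Kh}n}\le\frac C{\sqrt K}.\qquad∎$$

### C. Slow confinement: proof of Theorems 1(b) and 2(b)

For $\alpha>0$ we have $n\ge cN$, and Theorem 2(b) is trivial. Let $\alpha=0$.

The reference field has $\delta=4h/N$. Apply Lemma 2 conditionally on the eigenvalues, with $R=KN/h$. Then $\delta R=4K$ and $R=o(v_*)$.

Let $\mathcal E$ be the event that the sampled level has $u_j\in\mathcal U_K$ and that no level has $u_l\le-\sqrt N$. By Lemma 4, $\limsup\mathbb P(\mathcal E^c)\le CK^{-\kappa/2}$.

On $\mathcal E$, the levels with $u_l<u_0$ have $b_l\le CN=o(v_*)$. So every level counted by $\nu_j$ lies in $\mathcal U_{2K}$, where $v'\ge N/2K$. Such a level satisfies $|u_l-u_j|\le6K^2/h$. Lemma 5 gives

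$$\mathbb E[\nu_j\mathbf 1_{\mathcal E}]\le C_K(1+n)/h .$$

The first inequality of Lemma 2 and Markov's inequality now yield

$$\limsup_N\mathbb P\Big(|i-i'|>K'\,\frac{1+n}h\Big)\le CK^{-\kappa/2}+\frac{C_K}{K'}.$$

Choosing $K$ and then $K'$ large proves Theorem 2(b).

Since $n=o(N)$, the second inequality of Lemma 2 gives $\limsup\mathbb E|i-j|/N\le CK^{-\kappa/2}$ for every $K$. Therefore

$$1-m_N=\frac{6\,\mathbb E(i-j)^2}{N^2-1}\to0,$$

which is Theorem 1(b). ∎

### D. Entropy and participation ratio

Fix $h>0$ and the reference field. By Theorem 2(a), together with $P_{ij}\le1$ and $n\le CN$, the variable $(1+n)P_{ij}$ is bounded in probability. Its inverse is also bounded in probability, by Theorem 2(b) and the inequality

$$\mathbb P(|i-i'|\le\ell,\ P_{ij}<t/\ell)\le3t\qquad(\ell\ge1).$$

The bound $\mathbb P(P_{ij}<t/N)\le t$ makes $\ln P_{ij}/\ln N$ uniformly integrable. This proves Theorem 2(c).

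By the Cauchy–Schwarz inequality, $\mathbb P(|i-i'|\le\ell)\le(2\ell+1)I_N$. If $n$ is bounded, Theorem 2(b) therefore gives $\liminf I_N>0$ in the reference field. If $n\to\infty$ along a subsequence, Theorem 2(a) gives $I_N\to0$ along it, in every linear field. So statements 1, 4 and 5 of Theorem 3 are equivalent.

## VI. THE NUMBER VARIANCE

### A. The chain of signs

The factor $\Phi$ in (4.1) does not depend on the signs. Given the $u_j$, the signs therefore form an antiferromagnetic Ising chain that is the same for all $h$. Its weight is $e^{-\beta\mathcal H(\sigma)}$, where

$$\mathcal H(\sigma)=\sum_{j<k}J_{jk}\sigma_j\sigma_k,\qquad J_{jk}=J(|u_j-u_k|),\qquad J(y)=\tfrac12\ln\coth\tfrac y2 .$$

The coupling between levels near $\epsilon$ and near $-\epsilon$ is the source of the "ghost" correlations of [2,5].

Write $\langle\cdot\rangle$ for the average over the signs, and $S=\sum_j\sigma_j$. Then $\eta_N=\mathbb E\langle S^2\rangle/2N$.

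**Lemma 6.** *Let the $u_j$ be distinct, and let $Q$ be the number of cells $[w,w+1)$ that they occupy. For every $B>0$,*

$$c_B\,\#\Big\{j:\sum_{k\ne j}J_{jk}\le B\Big\}\le\langle S^2\rangle\le C\sqrt{NQ}.$$

The upper bound iterates the method of duplicated variables [15]. It also uses the known fact that convex interactions of this kind have alternating ground states [16], which we rederive.

*Proof of the upper bound.* Let $\langle\cdot\rangle_{D,\gamma}$ refer to the chain on a subset $D$ of the points, at inverse temperature $\gamma$. For an interval $I$, let $S_I$ be the sum of the spins of $D$ in $I$. Let $\pi_I\in\{0,1\}$ be the parity of their number.

We have $J''>0$ and $J(y)=\int_0^\infty J''(\lambda)(\lambda-y)_+\,d\lambda$. Hence

$$\mathcal H(\sigma)-\mathcal H(\sigma^{\rm alt})=\frac12\int_0^\infty d\lambda\,J''(\lambda)\int dx\,\big(S_{[x,x+\lambda)}^2-\pi_{[x,x+\lambda)}\big),\tag{6.1}$$

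where $\sigma^{\rm alt}$ is alternating. The integrand is non-negative, and the two alternating configurations are the only ground states.

Take two independent copies $\sigma,\sigma'$, and let $D_1$ be the set where they differ. In $\mathcal H(\sigma)+\mathcal H(\sigma')$ the couplings between $D_1$ and its complement cancel, and the other couplings double. Given $D_1$, the restriction of $\sigma$ to $D_1$ is therefore the chain at inverse temperature $2\gamma$.

By spin-flip symmetry, $\langle S_I^2\rangle_{D,\gamma}$ is half the mean of $(S_I-S_I')^2$, and each point of $D$ lies in $D_1$ with probability $\frac12$. Iterating, we obtain random sets $D_r$, with a law that does not depend on $I$, such that

$$\langle S_I^2\rangle_{D,\gamma}=2^r\,\mathbb E\langle S_I^2\rangle_{D_r,2^r\gamma},\qquad \mathbb E|D_r|=2^{-r}|D| .\tag{6.2}$$

Let $r\to\infty$ with the points fixed. The probability of the excited states decays doubly exponentially in $r$, so

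$$\langle S_I^2\rangle_{D,\gamma}=\lim_{r\to\infty}2^r\,\mathbb P(D_r\text{ has an odd number of points in }I).$$

It follows that $\langle S^2\rangle_{D,\gamma}\le\sum_I\langle S_I^2\rangle_{D,\gamma}$ for every partition of the line into intervals.

Average this inequality over the translates of the partition with mesh $\lambda$, and then over $1\le\lambda\le2$. We have $\int\pi_{[x,x+\lambda)}\,dx\le3Q$. The mean of (6.1) is at most $|D|\ln2/\gamma$, because the entropy is at most $|D|\ln2$. Therefore

$$\langle S^2\rangle_{D,\gamma}\le3Q+C|D|/\gamma .$$

Inserting this into (6.2) gives $\langle S^2\rangle\le3\cdot2^rQ+C\,2^{-r}N$ for all $r\ge0$. Choose $2^r\asymp\sqrt{N/Q}$.

*Proof of the lower bound.* Let $\mathcal G$ be the set in the statement, and put

$$X_j=\sigma_j+\tanh\Big(\beta\sum_{k\ne j}J_{jk}\sigma_k\Big).$$

This variable has conditional mean zero given the other spins. For $j\in\mathcal G$ we thus have $\langle SX_j\rangle=\langle X_j^2\rangle\in[\cosh^{-2}(\beta B),1]$.

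For $k\ne j$, $X_k$ differs by at most $\beta J_{jk}$ from a function that does not involve $\sigma_j$. So $|\langle X_jX_k\rangle|\le\beta J_{jk}$. The Cauchy–Schwarz inequality applied to $\langle S\sum_{j\in\mathcal G}X_j\rangle$ gives

$$\langle S^2\rangle\ge\frac{|\mathcal G|}{(1+\beta B)\cosh^4(\beta B)}.\qquad∎$$

### B. End of the proof of Theorem 3

We treat the reference field with any $0\le h\le\frac12$. This covers statements 2 and 3 together.

Suppose that $n\to\infty$ along a subsequence. If $\alpha=0$, then (4.3) and Lemma 4(c) give $\mathbb EQ=o(N)$. If $\alpha>0$, then $v\ge ce^{\alpha u}$ for $u\ge u_0$. Lemma 4(a,b) then shows that all $|u_j|\le\sqrt N$ with probability tending to one, so again $\mathbb EQ=o(N)$. By Lemma 6, $\eta_N\to0$.

Suppose instead that $n$ is bounded, so that $\alpha=0$. Choose $K$ such that, on average, at most $N/8$ levels lie outside $\mathcal U_K$. By Lemma 5, applied with $2K$, choose $r>0$ such that on average at most $N/8$ levels of $\mathcal U_K$ have a neighbor within distance $r$.

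For $y\ge r$ we have $J(y)\le C_re^{-y}$. By Lemma 5 and (4.3),

$$\mathbb E\sum_{j:\,u_j\in\mathcal U_K}\ \sum_{k\ne j}e^{-|u_j-u_k|}=O(N).$$

Markov's inequality gives $\mathbb E|\mathcal G|\ge N/2$ for a large fixed $B$. By Lemma 6, $\eta_N\ge c_B/4$. ∎

### C. Squared logarithmic confinement: proof of Theorem 4

Let $Z(t)$ be the partition function with the extra weight $e^{tS}$. Put

$$F_t(\theta)=e^{2t/\beta}f(\theta)+e^{-2t/\beta}f(\pi-\theta).$$

The function $f$ is positive on $(0,\pi)$; for $\beta=1$ this follows by pairing the terms $k$ and $-k-1$. It is meromorphic, so $\ln f$ is integrable on $(0,\pi)$. Below, $\propto$ omits factors that do not depend on $t$.

*Unitary case.* Here $Z(t)$ is proportional to the determinant of the moments of order $k+l$, for $0\le k,l<N$. On the positive axis these moments are proportional to $e^{(k+l+1)^2/4A}$. After rescaling rows and columns, the entries become

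$$\big(e^t+(-1)^{k-l}e^{-t}\big)\,e^{-(k-l)^2/4A}.$$

By Poisson summation, $Z(t)$ is proportional to the Toeplitz determinant with symbol $F_t$. Szegő's limit theorem [17] says that $N^{-1}$ times its logarithm tends to the mean of $\ln F_t$. Hence, for real $t$,

$$\frac1N\ln\frac{Z(t)}{Z(0)}\to\Psi(t)=\frac\beta{2\pi}\int_0^\pi\ln\big[\mu e^{2t/\beta}+(1-\mu)e^{-2t/\beta}\big]\,d\theta .\tag{6.3}$$

*Orthogonal case, $N=2m$.* Normalize $\epsilon^ke^{-V(\epsilon)}d\epsilon$ to be a probability measure on the positive axis. Under it, $A\ln\epsilon$ is Gaussian with mean $k+1$ and variance $A$. For independent $\epsilon,\epsilon'$ with indices $k,l$ we therefore have

$$\mathbb E\,\mathrm{sgn}(\epsilon'-\epsilon)=\frac1\pi\int_{-\infty}^\infty\frac{\sin(l-k)\theta}\theta\,e^{-A\theta^2}d\theta=\frac2\pi\int_0^\pi f(\theta)\sin(l-k)\theta\,d\theta .$$

Two negative arguments give the same expression multiplied by $-(-1)^{k+l}$, which amounts to replacing $f(\theta)$ by $f(\pi-\theta)$. Arguments of opposite signs give $(-1)^k-(-1)^l$. De Bruijn's formula [18] thus gives $Z(t)\propto\mathrm{Pf}(\mathcal A_{kl})$, where

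$$\mathcal A_{kl}=\frac2\pi\int_0^\pi F_t(\theta)\sin(l-k)\theta\,d\theta+(-1)^k-(-1)^l .$$

This form changes sign under the reflection $k\mapsto N-1-k$. It vanishes on the even vectors and on the odd vectors, so its Pfaffian is proportional to the determinant of the pairing between these two spaces.

Put $k'=k-m+\frac12$. For an even vector $x$ and an odd vector $y$, write

$$\sum_kx_k\cos k'\theta=\cos\tfrac\theta2\;p_1(\cos\theta),\qquad \sum_ky_k\sin k'\theta=\sin\tfrac\theta2\;p_2(\cos\theta).$$

Here $p_1$ and $p_2$ range over all polynomials of degree less than $m$. With $g_t=\pi^{-1}F_t\sin\theta$, the pairing is

$$\int_0^\pi p_1(\cos\theta)\,p_2(\cos\theta)\,g_t\,d\theta+(-1)^{m-1}p_1(1)\,p_2(-1).$$

Let $\mathcal D_m[g]=\det\big[\int_0^\pi g\cos^{k+l}\theta\,d\theta\big]_{0\le k,l<m}$. Expanding in the rank-one term by Andréief's identity, we find

$$Z(t)\propto\mathcal D_m[g_t]+\mathcal D_{m-1}[g_t\sin^2\theta].\tag{6.4}$$

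For $g\ge0$ with $g$ and $\ln g$ integrable, Szegő's theorem [17] states that

$$\ln\mathcal D_m[g]=-m(m-1)\ln2+\frac m\pi\int_0^\pi\ln(2\pi g)\,d\theta+o(m).$$

Since $\int_0^\pi\ln\sin^2\theta\,d\theta=-2\pi\ln2$, the two terms of (6.4) agree up to a factor $e^{o(N)}$. Each of them satisfies (6.3).

*Conclusion.* Each of the three determinants above is even in $t$. After normalization at $t=0$, simultaneous diagonalization writes it as a product of at most $N$ factors $ze^{2t/\beta}+(1-z)e^{-2t/\beta}$, with $0\le z\le1$. So $N^{-1}$ times its logarithm is analytic and uniformly bounded near $t=0$. By Vitali's theorem, its second derivative at $0$ tends to $\Psi''(0)$.

The quantity $\mathbb ES^2/N$ equals this second derivative for $\beta=2$, and is a convex combination of two such derivatives for $\beta=1$. Hence $\eta_N\to\Psi''(0)/2$, which is the first limit in (2.5).

Finally, $\mathbb P(N_+=0)=\lim_{t\to-\infty}e^{Nt}Z(t)/Z(0)$. This limit replaces $F_t$ by $f(\pi-\theta)$ and removes the second term of (6.4) from the numerator. Szegő's theorems and $1-\mu(\theta)=\mu(\pi-\theta)$ give the second limit in (2.5). ∎

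## VII. DISCUSSION AND CONNECTION WITH THE ANDERSON TRANSITION

The two thresholds come from two different comparisons. The action is of order $N^3/n$, while the group has of order $N^2$ degrees of freedom. A fixed fraction of the action overcomes the entropy of the group exactly when $n\ll N$.

Localization requires more. By Lemma 1, a site mixes levels whose values of $V$ differ by about $N/h$. Such a window contains about $n/h$ levels. The same number $n$ controls the chain of signs: when it is large, the antiferromagnetic coupling suppresses the fluctuations of $N_+$. This is why an invariant quantity such as $\eta$, measured at zero field, predicts whether a weak field localizes the eigenvectors.

The sequence of extended, fractal and localized phases resembles that of the Rosenzweig–Porter model [19]. There the preferred basis is built into the ensemble. Here it is selected by an arbitrarily weak field, and the phase is determined by the invariant potential alone.

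For $\beta=1$ and $A=0.4$, numerical quadrature of (2.5) gives $\eta=0.3226$ and the gap exponent $1.907$. The simulations of [2] gave the slope $0.32\pm0.02$. The critical Anderson spacing distribution fitted there decays with exponent about $1.9$ [20]. For large $A$, (2.5) gives $\eta\sim2/(\pi^2\beta A)$, which is the weight of the ghost peak in the mean field theory of [2].

The results have the following limits.

* The variance and the gap probability refer to the window $(0,\infty)$. We have not proved that windows inside the bulk give the same constants, although the numbers above suggest it.
* In the fractal phase we prove $\eta_N\to0$, and not the full Wigner–Dyson statistics.
* Theorem 1(a) covers the commutator field of [4], with $\mathbf H$ replaced by $\sqrt{V(\mathbf H)}$ and normalized to be admissible. The localization results concern linear fields only. At the squared logarithm the reference field produces localized eigenvectors. Whether the commutator field produces the multifractal ones proposed in [6] is left open.
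* We prove nothing about the Anderson model itself.

## VIII. CONCLUSIONS

For orthogonal and unitary RME with potentials in the class of Sec. II, rotational invariance is broken in Bogoliubov's sense exactly when the confinement is slower than every power. This confirms the threshold conjectured by Canali and Kravtsov.

Their order parameter $\eta$ detects a second transition inside the broken phase. It stays positive if and only if an arbitrarily weak linear field can localize the eigenvectors. The squared logarithmic potential lies exactly at this second transition, and for the pure squared logarithm $\eta$ is given by Eq. (2.5).
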